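# GFlowNet Training Without Drift Control: Sharp Loss Bounds and Geometric Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are trained by stochastic gradient descent (SGD) on data whose distribution moves with the model. Hu, Chen, Li and Huang (2026) proved that the expected terminal symmetric KL after $T$ steps is $O(\bar\epsilon+T^{-1/2})$, where $\bar\epsilon$ is a parameterization residual, assuming uniform coverage, uniform conditioning and limited drift of the sampler. We improve this theorem for Flow Matching, Detailed Balance and Trajectory Balance. First, we show that the KL is at most linear in the balance loss, which squares their rate. Second, for smooth, stable models on finite graphs, constant-step SGD attains $O(\bar\epsilon^2+e^{-cT})$ under any adaptive sampler with an exploration floor. Backward-policy updates of size $O(t^{-q})$ add only $O(T^{-2q})$, for every $q>0$. Finally, for tabular models we remove the coverage, conditioning, stability and drift assumptions altogether. From any initialization, on-policy SGD converges geometrically almost surely, and its expected KL decays faster than every power of $T$.

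## 1 Introduction

A GFlowNet (Bengio et al., 2021, 2023) builds an object by walking through a directed acyclic graph (DAG), and should output each object with probability proportional to its reward. It is usually trained with the Flow Matching (FM), Detailed Balance (DB) or Trajectory Balance (TB; Malkin et al., 2022) loss. Each loss penalizes violations of a system of balance equations.

The equations used in training are typically sampled by the model itself. The loss is therefore reweighted after every step, and the model may stop visiting the equations it violates most. Hu et al. (2026) gave a unified analysis of this process. Their guarantee requires coverage and conditioning to persist at every iterate. It also requires a drift coefficient $\rho$, which compares the motion of the sampler with the progress of descent, to be less than one. Three questions remain:

1. *Is the square root in their passage from loss to sampling error necessary?*
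2. *Can the geometry needed for convergence be proved instead of assumed?*
3. *Does training converge without drift control, and in particular on-policy?*

Other recent analyses treat idealized dynamics. Brunswic (2026) proves global convergence for a state balance loss with exact gradients, a fixed training measure and a frozen backward policy. Dall'Antonia et al. (2026) study on-policy TB in continuous time, with one free logit per trajectory. Bai et al. (2026) allow changing behavior policies in a related continuous-time policy gradient, using importance weights and persistent coverage. Appendix A gives a fuller comparison.

Our answers are as follows.

1. **Sampling error is linear in the loss.** The bound has a sharp constant. For TB, and for FM and DB on finite DAGs, it improves $O(\bar\epsilon+T^{-1/2})$ to $O(\bar\epsilon^2+T^{-1})$ under exactly the hypotheses of Hu et al.

2. **Tabular geometry is uniform.** Tabular models remain well conditioned on the whole parameter space, even where policies are almost deterministic. They also satisfy an energy inequality that does not involve the sampler.

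3. **Convergence needs no drift control.** For smooth, stable models, constant-step SGD attains $O(\bar\epsilon^2+e^{-cT})$ under arbitrary sampling with an exploration floor (Theorem 5.5). Harmonic steps can fail in this setting. For tabular models we prove convergence of on-policy SGD with no assumption on the iterates (Theorem 5.8).

Section 2 fixes notation. Sections 3, 4 and 5 address the three questions in order, and Appendices B–D contain the proofs.

## 2 Preliminaries

We use the framework of Hu et al. (2026). The DAG has a root $s_0$ from which every state is reachable. Its terminal states $x$ have rewards $R(x)>0$ with finite sum $Z$, and the target is $p_R=R/Z$.

**Balance objectives.** The set $\mathcal O$ of training objects consists of the non-root states for FM, the edges for DB, and the complete trajectories for TB. The respective imbalances are

$$h(s)=\log\frac{\sum_{s'}F(s'\to s)}{\sum_{s'}F(s\to s')},\qquad h(s\to s')=\log\frac{F(s)P_F(s'|s)}{F(s')P_B(s|s')},\qquad h(\tau)=\log\frac{\widehat Z\prod_\tau P_F}{R(x_\tau)\prod_\tau P_B}.$$

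At a terminal $x$, the FM denominator and the DB state flow equal $R(x)$. In FM, the policies $P_F$ and $P_B$ are normalized edge flows. For a sampler $\mu$ on $\mathcal O$, the loss is $\mathcal L=\frac12\|h\|_\mu^2=\frac12\mathbb E_\mu h^2$. We write $\|f\|_S=\sup_{o\in S}|f(o)|$ and $N=\|h\|_\infty$.

**Sampling error.** Let $p_F(\tau)=\prod_\tau P_F$ and $p_B(\tau)=p_R(x_\tau)\prod_\tau P_B$. With $p_F^\top$ the terminal marginal of $p_F$, set

$$J=\mathrm{KL}(p_F^\top\|p_R)+\mathrm{KL}(p_R\|p_F^\top).$$

On infinite DAGs we keep the standing conventions of Hu et al.: trajectory length, and for FM and DB also $\sum_{o\in\tau}|h(o)|$, are integrable under $p_F$ and $p_B$.

**Tangent geometry.** For parameters $\theta\in\mathbb R^d$, let $\psi_\theta=\nabla_\theta h_\theta$ and $\mathsf T_\theta=\{u^\top\psi_\theta:u\in\mathbb R^d\}$. The Fisher matrix is $\mathcal I_\mu(\theta)=\mathbb E_\mu\psi_\theta\psi_\theta^\top$. The residual $r_{\mu,\theta}$ is the component of $h_\theta$ orthogonal to $\mathsf T_\theta$ in $L_2(\mu)$.

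**Tabular models.** On a finite DAG, the tabular parameters are the log edge flows for FM. For DB they are the nonterminal log state flows and the forward softmax logits. For TB they are $\log\widehat Z$ and the forward logits. Unless stated otherwise, $P_B$ in DB and TB is either fixed and positive, or has its own logits included in $\theta$.

**Training.** Given the history $\mathcal F_t$, which determines $\theta_t$, $h_t$ and $\mu_t$, SGD performs

$$o_t\sim\mu_t,\qquad \theta_{t+1}=\theta_t-\eta\,h_t(o_t)\,\psi_{\theta_t}(o_t).\tag{1}$$

Initial values are deterministic, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. There is no importance weighting, clipping or projection.

## 3 From Balance Loss to a Linear Error Bound

Let $\nu_F(o)$ and $\nu_B(o)$ be the probabilities that a trajectory contains $o$ under $p_F$ and $p_B$. Define

$$c_\nu=\sum_o|\nu_F(o)-\nu_B(o)|,\qquad \nu=\frac{|\nu_F-\nu_B|}{c_\nu},\qquad C_\nu=\Big\|\frac\nu\mu\Big\|_\infty .$$

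Hu et al. (2026, Theorem 3.2) prove $J\le c_\nu\sqrt{2C_\nu\mathcal L}$, and later bound $c_\nu$ by a constant. However, $c_\nu$ itself shrinks as the model improves. To use this, let $\ell(\tau)$ be the number of training objects in $\tau$, and put

$$H_2=\tfrac12\big(\mathbb E_{p_F}\ell^2+\mathbb E_{p_B}\ell^2\big).$$

For TB, $H_2=1$. For FM and DB, $H_2$ is at most the squared depth of the DAG.

**Theorem 3.1 (Linear loss bound).** *If $c_\nu=0$, then $J=0$. Otherwise,*

$$J\le H_2\,(\mathbb E_\nu|h|)^2\le H_2\min\{2C_\nu\mathcal L,\;N^2\},$$

*where a product with an infinite factor is read as $+\infty$.*

Appendix B shows that the exponent and the constant are optimal. It also shows that first moments of $\ell$ alone do not give a linear bound.

## 4 From Assumed to Proved Geometry

Theorem 3.1 also squares the stationarity bound of Hu et al. (2026, Theorem 4.6).

**Corollary 4.1.** *Suppose $c_\nu>0$, $C_\nu<\infty$, $\mathbb E_\nu\|\psi_\theta\|\le M$ and $\|\mathcal I_\mu(\theta)^\dagger\|\le1/\lambda$. Then*

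$$J\le H_2\Big(\sqrt{C_\nu}\,\|r_{\mu,\theta}\|_\mu+\frac M\lambda\|\nabla_\theta\mathcal L\|\Big)^2.$$

For tabular DB and TB, Hu et al. prove that the residual vanishes by a Bellman recursion. That recursion only takes averages and never divides by a probability. As a result, it also controls conditioning.

**Proposition 4.2 (Uniform tabular geometry).** *Every tabular model has constants $G,\beta,\Gamma\ge1$ and a fixed subspace $\mathsf T\subseteq\mathbb R^{\mathcal O}$ such that, for all $\theta$:*

1. *$\|\psi_\theta(o)\|\le G$ and $\|\nabla^2h_\theta(o)\|\le\beta$ for all $o$, and $h_\theta\in\mathsf T_\theta=\mathsf T$.*
2. *For all $S\subseteq\mathcal O$ and $f\in\mathsf T$, some $u$ satisfies $u^\top\psi_\theta=f$ on $S$ and $\|u\|\le\Gamma\|f\|_S$.*

*In particular, if $\min_o\mu(o)\ge\kappa>0$, then $\|\mathcal I_\mu(\theta)^\dagger\|\le\Gamma^2/\kappa$.*

Tabular imbalances are also nearly homogeneous. This holds about the origin, and about a center close to any point where the imbalance is moderate.

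**Proposition 4.3 (Approximate homogeneity).** *Every tabular model has a constant $D$ for which*

$$\big|\psi_{\theta'}(o)^\top(\theta'-\theta^\circ)-h_{\theta'}(o)\big|\le D\tag{2}$$

*holds in the following two situations.*

1. *The center is $\theta^\circ=0$, and $\theta'$ and $o$ are arbitrary.*
2. *Suppose $\|h_\theta\|_S\le M$. Then there is a center with $\|\theta-\theta^\circ\|\le\mathsf r(M)$ such that (2) holds whenever $o\in S$ and $\|\theta'-\theta^\circ\|^2\le\|\theta-\theta^\circ\|^2+M$. The finite radius $\mathsf r(M)$ depends only on $M$ and the model.*

If $\eta\le G^{-2}$ and (2) holds at $(\theta_t,o_t)$, expanding the square in (1) gives the energy inequality

$$\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2+\eta\big(2D|h_t(o_t)|-h_t(o_t)^2\big).\tag{3}$$

Thus a step adds at most $\eta D^2$ to the energy, and a step on a badly violated equation removes a large amount.

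## 5 Convergence Rates Without Drift Control

We begin in the setting of Hu et al. We then remove the drift conditions, and finally the coverage condition.

### 5.1 Controlled sampling: squaring the rate

Theorems 5.4 and 5.9 of Hu et al. give $\mathbb E\mathcal L_T=O(\bar\epsilon^2+T^{-1})$ for suitable steps $a/(t+t_0)$. They assume a smooth loss, a bounded-variance gradient oracle, Assumption 5.3 below, and sampling that is fixed or controlled with $\rho<1$. Taking expectations in Theorem 3.1 transfers this rate to $J$.

**Corollary 5.1.** *If $C_\nu\le\bar C$ and $H_2\le\bar H$ at every iterate with $c_\nu>0$, then $\mathbb EJ_T\le2\bar H\bar C\,\mathbb E\mathcal L_T$. Under the hypotheses of either theorem, it follows that $\mathbb EJ_T=O(\bar\epsilon^2+T^{-1})$.*

The bound on $C_\nu$ is their coverage assumption. The bound on $H_2$ is automatic for TB and on finite DAGs.

### 5.2 Arbitrary sampling: removing the drift conditions

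From now on the DAG is finite, $n=|\mathcal O|$, and training follows (1). Write $h_t=f_{\theta_t}-g_t$, where $g_t$ collects the log-probabilities of a separately updated backward policy. Its drift is measured by

$$d_t^2=\mathbb E\|g_{t+1}-g_t\|_\infty^2 .$$

For FM, and for a fixed or jointly trained $P_B$, we have $d_t=0$.

**Assumption 5.2 (Smooth model).** *Each $f_\theta(o)$ is $C^2$ in $\theta$, with $\|\nabla f_\theta(o)\|\le G$ and $\|\nabla^2f_\theta(o)\|\le\beta$, where $G,\beta\ge1$.*

**Assumption 5.3 (Tangent geometry, as in Hu et al.).** *At every iterate, $\|r_{\mu_t,\theta_t}\|_{\mu_t}\le\bar\epsilon$ and $\|\mathcal I_{\mu_t}(\theta_t)^\dagger\|\le1/\lambda$, where $0<\lambda\le G^2$.*

**Assumption 5.4 (Floor and stability).** *There are $\kappa,B>0$ and $m_0$ such that, for all $t$, $o$ and $m\ge m_0$,*

$$\mu_t(o)\ge\kappa,\qquad \mathbb E_tN_{t+m}^2\le\tfrac14N_t^2+B^2.$$

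The floor holds for $\varepsilon$-uniform exploration, and it is stronger than a bound on $C_\nu$. Stability holds whenever the imbalance is bounded, which Hu et al. also use to verify their sampling-sensitivity assumption. Nothing restricts how $\mu_{t+1}$ relates to $\mu_t$, so an adversary may choose the sampler after seeing the history.

**Theorem 5.5 (SGD with arbitrary sampling).** *Suppose Assumptions 5.2–5.4 hold, and*

$$0<\eta\le\frac{\lambda}{2n^2G^2(G^2+6\beta B\sqrt n)}.$$

*There are $C,c>0$, independent of $T$, $\bar\epsilon$ and $(d_t)$, such that*

$$\mathbb EJ_T+\mathbb E\mathcal L_T\le C\Big(\bar\epsilon^2+e^{-cT}+\sum_{t<T}e^{-c(T-t)}d_t^2\Big).$$

*In particular:*

1. *If $d_t=0$, then $\mathbb EJ_T=O(\bar\epsilon^2+e^{-cT})$.*
2. *If $d_t\to0$, then $\limsup_T\mathbb EJ_T\le C\bar\epsilon^2$.*
3. *If $d_t=O(t^{-q})$ with $q>0$, then $\mathbb EJ_T=O(\bar\epsilon^2+T^{-2q})$.*

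With bounded backward scores, $d_t$ is at most a constant times the parameter drift in Theorem 5.12 of Hu et al. That theorem needs drift $o(1/t)$, and gives $O(\bar\epsilon+T^{-\min\{q-1,1/2\}})$ for $q>1$.

The next result shows that their harmonic step sizes would not work here.

**Proposition 5.6 (Decaying steps can fail).** *There is a two-parameter model on a DAG with three edges, with a smooth sampler $\mu_t=\mu_{\theta_t}$, such that the following hold.*

1. *For every sufficiently small constant step, Assumptions 5.2–5.4 hold with $\bar\epsilon=0$, $\kappa=1/6$ and $B$ independent of the step.*
2. *For a fixed initialization, constants $c,j_0>0$, and all sufficiently small nonincreasing steps $\eta_t>0$,*

$$\Pr\Big(\min_{t\le T}J_t<j_0\Big)\le\sum_{t<T}e^{-c/\eta_t}.$$

For $\eta_t=a/(t+t_0)$ with any $a>0$ and large $t_0$, the error therefore stays at least $j_0$ forever with probability at least $1/2$. For a constant step, convergence takes time $e^{\Omega(1/\eta)}$. Hence the constants in Theorem 5.5 cannot be polynomial in $1/\eta$.

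### 5.3 On-policy sampling: removing coverage

On-policy sampling has no floor. It belongs to the following larger class.

**Definition 5.7 (Tame sampler).** *A sampler with full support is tame if, for some constant $\Lambda$ and all $s,t,o$,*

$$|\log\mu_t(o)-\log\mu_s(o)|\le\Lambda\,(1+\|\theta_t-\theta_s\|).$$

No smallness of $\Lambda$ is required. Every sampler with a floor is tame, with $\Lambda=\log(1/\kappa)$.

In a tabular model, each $\log P_F(s'|s)$ is Lipschitz in $\theta$. Having a Lipschitz logarithm is preserved by products, powers, positive sums and normalization. So on-policy sampling is tame: one draws $\tau\sim p_F$ and, for FM or DB, a uniform object of $\tau$. Its tempered versions are tame as well.

**Theorem 5.8 (Global convergence of tabular training).** *Every tabular FM, DB or TB model has an $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, every initialization and every tame sampler:*

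1. *Almost surely, $\theta_t$ converges to a point with $h=0$, and $\limsup_T T^{-1}\log J_T<0$.*
2. *There are $C,c>0$ with $\mathbb EJ_T+\mathbb E\mathcal L_T\le Ce^{-c\log^2T}$ for all $T\ge1$.*
3. *If the sampler has a floor, the bound improves to $Ce^{-cT}$.*

The difficulty is that sampling probabilities can differ by unbounded factors, so arbitrarily many steps on frequent objects may separate two steps on a rare one. We let an opponent choose those intervening steps. We then show that the equations can still be solved, in order of frequency, using a bounded number of favorable draws. Each such attempt has probability bounded away from zero of either entering an absorbing neighborhood of balance or meeting a badly violated equation. The second outcome releases enough energy in (3) to pay for the failed attempts.

Separate backward updates are covered when there is a floor.

**Corollary 5.9.** *Consider tabular DB or TB with $\mu_t\ge\kappa>0$. Let $P_B$ be updated by any rule that keeps its probabilities above a positive constant. For all sufficiently small $\eta$, the conclusion of Theorem 5.5 holds with $\bar\epsilon=0$.*

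## 6 Conclusion

Terminal error is linear in the balance loss, and constant-step training converges without control of sampler drift. For tabular models, on-policy training converges from every initialization, and coverage follows from the dynamics.

These results have limits. The constants in Theorems 5.5 and 5.8 come from rare-event arguments and can be very large. Proposition 5.6 shows that this is unavoidable for general models, but we do not know the best constants for tabular ones. Both theorems use one object per step on a finite DAG. For neural networks, tangent geometry and stability remain assumptions.

## References

- Bai, H., Yao, J., Zhang, T. (2026). Enabling token-wise importance sampling in off-policy RLVR with proximal KL regularization. arXiv:2610.18738.
- Bassily, R., Belkin, M., Ma, S. (2018). On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564.
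- Bengio, E., et al. (2021). Flow network based generative models for non-iterative diverse candidate generation. NeurIPS.
- Bengio, Y., et al. (2023). GFlowNet foundations. JMLR.
- Brunswic, L. (2026). Universality and convergence of generative flows. arXiv:2610.05490.
- Dall'Antonia, P., Csillag, D., Mesquita, D. (2026). Rethinking GFlowNet training: Negative reinforce dynamics. arXiv:2610.38994.
- Ding, Y., et al. (2021). Beyond exact gradients: Convergence of stochastic soft-max policy gradient methods with entropy regularization. arXiv:2110.10117.
- Güntürk, C. S., Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.
- Hairer, M., Mattingly, J. (2011). Yet another look at Harris' ergodic theorem for Markov chains. Seminar on Stochastic Analysis, Random Fields and Applications VI.
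- Hu, R., Chen, Y., Li, Z., Huang, L. (2026). Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711.
- Malkin, N., et al. (2022). Trajectory balance: Improved credit assignment in GFlowNets. NeurIPS.
- Malkin, N., et al. (2023). GFlowNets and variational inference. ICLR.
- Mei, J., et al. (2020). On the global convergence rates of softmax policy gradient methods. ICML.
- Mei, J., et al. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS.
- Strohmer, T., Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl.
- Wojtowytsch, S. (2021). Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. arXiv:2105.01650.
- Yu, T. (2025). Secrets of GFlowNets' learning behavior: A theoretical study. arXiv:2505.02035.
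- Zhao, H., Ye, C., Gu, Q., Zhang, T. (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.

## A Related Work and Origins of the Techniques

### A.1 Convergence theory for GFlowNets

**Comparison with Hu et al. (2026).** This is the closest work. The occupancy identity in Appendix B, the tangent residual and the Bellman construction in Appendix C come from their paper. Corollary 5.1 also relies on their loss bounds. Theorems 5.5 and 5.8 do not use their descent argument. These theorems exploit the form of the sampled gradient in (1), whereas Hu et al. allow a general bounded-variance oracle and countable DAGs.

**Other analyses.** Yu (2025) bounds gradient norms for different losses. Brunswic (2026) obtains explicit rates and allows cycles, neither of which we do, but studies deterministic training with a fixed measure. Dall'Antonia et al. (2026) prove contraction of on-policy TB and of a modified dynamics, with exact expectations and free trajectory logits. To our knowledge, Theorem 5.8 is the first global convergence theorem for sampled on-policy FM, DB and TB on general finite DAGs that assumes nothing about the iterates.

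### A.2 Connections to reinforcement learning and optimization

**Policy gradients.** The mean on-policy TB update of the forward policy is a reverse-KL gradient (Malkin et al., 2023). Entropy-regularized softmax policy gradient converges with exact gradients (Mei et al., 2020), and with a large-batch initial phase (Ding et al., 2021). Mei et al. (2024) prove almost sure convergence with constant steps for unregularized bandits. Quadratic error bounds analogous to Theorem 3.1 are known for KL-regularized bandits (Zhao et al., 2024).

**Interpolation and projections.** Geometric rates for a fixed objective whose noise vanishes at the optimum are standard (Strohmer and Vershynin, 2009; Bassily et al., 2018). The idea that constant-step noise eventually carries SGD into a region where it is trapped appears in Wojtowytsch (2021). Our combination of a drift bound with a small success probability follows the pattern of Harris' theorem (Hairer and Mattingly, 2011). The linear part of Lemma D.1 is in essence the absolute convergence theorem of Güntürk and Thao (2019). We prove it here because we need constants uniform in $\eta$ and $\theta$.

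## B Proofs for Section 3

**Proof of Theorem 3.1.** Let $\tilde J=\mathrm{KL}(p_F\|p_B)+\mathrm{KL}(p_B\|p_F)$. Data processing gives $J\le\tilde J$. When $c_\nu>0$, we may assume that $H_2$ and $\mathbb E_\nu|h|$ are finite.

For each objective, telescoping shows that $\log(p_F/p_B)(\tau)-\sum_{o\in\tau}h(o)$ does not depend on $\tau$. Hence, as in Hu et al.,

$$\tilde J=\sum_o\big(\nu_F(o)-\nu_B(o)\big)h(o).$$

This vanishes if $c_\nu=0$. Otherwise it is at most $c_\nu\mathbb E_\nu|h|$.

Cauchy–Schwarz and the inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ give

$$c_\nu\le\sum_\tau|p_F-p_B|\,\ell\le\Big(\sum_\tau\frac{(p_F-p_B)^2}{p_F+p_B}\Big)^{1/2}(2H_2)^{1/2}\le\sqrt{H_2\tilde J}.$$

Therefore $\tilde J\le H_2(\mathbb E_\nu|h|)^2$. Finally, $(\mathbb E_\nu|h|)^2\le\mathbb E_\nu h^2\le\min\{2C_\nu\mathcal L,N^2\}$. $\square$

**Sharpness.** Take a root with two terminal children of equal reward, uniform $\mu$, and $h=(a,-a)$. Then $H_2=C_\nu=1$, $2\mathcal L=a^2$ and $J=a\tanh a$. The ratio of the two sides tends to one as $a\to0$.

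For the moment condition, use DB. Attach to the root one terminal child and two chains of $k>3$ edges. Give the chains probabilities $(2/k,1/k)$ under $p_F$ and $(1/k,2/k)$ under $p_B$. Set $F(s_0)=Z$, and choose the state flows so that $h=\pm(\log2)/k$ along the chains. With $\mu=\nu$, the mean lengths are at most $4$ and $C_\nu=1$. Yet $J=2(\log2)/k=2\sqrt{2\mathcal L}$.

## C Proofs for Section 4

**Proof of Corollary 4.1.** The normal equations give $h=r_{\mu,\theta}+u^\top\psi_\theta$ with $u=\mathcal I_\mu^\dagger\nabla\mathcal L$. Thus $\mathbb E_\nu|h|\le\sqrt{C_\nu}\|r_{\mu,\theta}\|_\mu+M\|u\|$. Apply Theorem 3.1. $\square$

**Proof of Proposition 4.2.** Every tabular imbalance has the form

$$h_\theta(o)=c_o+a_o^\top\theta+\sum_I\sigma_{o,I}\,\mathrm{lse}(\theta_I),\qquad \mathrm{lse}(\theta_I)=\log\sum_{i\in I}e^{\theta_i},\tag{4}$$

with finitely many coordinate sets $I$ and signs $\sigma_{o,I}\in\{0,\pm1\}$. This gives $G$ and $\beta$.

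For FM and DB, let $\mathsf T=\mathbb R^{\mathcal O}$. For TB, let $\mathsf T$ consist of the functions $\tau\mapsto\sum_{e\in\tau}w(e)$. Constants and functions of $x_\tau$ have this form. In each case $h_\theta\in\mathsf T$ for all $\theta$, so $\mathsf T_\theta\subseteq\mathsf T$. Given $f\in\mathsf T$, we construct $u$ with $u^\top\psi_\theta=f$.

*FM.* Define $V(s)=f(s)+\mathbb E_{s'\sim P_F(\cdot|s)}V(s')$ for $s\ne s_0$, with $V(x)=f(x)$ at terminals. Put $u_{s\to s'}=V(s')$. In direction $u$, the log inflow at $s$ has derivative $V(s)$ and the log outflow has derivative $\mathbb EV(s')$. Their difference is $f(s)$.

*DB and TB.* For DB put $w=f$. For TB, choose $w$ representing $f$ through a fixed linear right inverse. Set $V(x)=0$ at terminals, and

$$V(s)=\mathbb E_{s'\sim P_F(\cdot|s)}[w(s,s')+V(s')].$$

Give the forward logit of $s\to s'$ the direction $w(s,s')+V(s')-V(s)$. This direction is centered under $P_F(\cdot|s)$, so it equals the derivative of $\log P_F(s'|s)$. Give $\log F(s)$ the direction $V(s)$ for DB, and give $\log\widehat Z$ the direction $V(s_0)$ for TB. Backward logits receive zero. Substitution and telescoping give $u^\top\psi_\theta=f$.

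In each construction, $V$ is an expected sum of at most depth-many terms. So $\|u\|\le C\|f\|_\infty$ with $C$ independent of $\theta$. For each of the finitely many sets $S$, the restriction map $\mathsf T\to\mathsf T|_S$ has a bounded right inverse. Composing with it proves part 2.

Finally, any $u$ in the range of $\mathcal I_\mu$ is the shortest vector representing $u^\top\psi_\theta$. Hence $\|u\|^2\le\Gamma^2\|u^\top\psi_\theta\|_\infty^2\le(\Gamma^2/\kappa)\,u^\top\mathcal I_\mu u$. $\square$

**Proof of Proposition 4.3.** Let $D_0=\max_o\big(|c_o|+\sum_I|\sigma_{o,I}|\log|I|\big)$ and $D=D_0+1$. The quantity $\mathrm{lse}(y)-\nabla\mathrm{lse}(y)^\top y$ is the entropy of $\mathrm{softmax}(y)$. With (4), this proves part 1 with constant $D_0$. For part 2 it therefore suffices to ensure $|\psi_{\theta'}(o)^\top\theta^\circ|\le1$.

Let $\mathcal A$ be the finite family of linear forms

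$$\theta_i-\theta_{i'},\qquad a_o^\top\theta+\sum_I\sigma_{o,I}\theta_{i_I},$$

over all $i,i',o$ and all selections $i_I\in I$. There is a constant $C$ such that, for every subfamily, the distance from $\theta$ to its common kernel is at most $C$ times its largest absolute value at $\theta$.

Set $L_0=M+D_0$, and let $L_0<L_1<\cdots$ grow as specified below. By the pigeonhole principle, for some $j\le|\mathcal A|$, no form has absolute value in $(L_j,L_{j+1}]$ at $\theta$. Let $\theta^\circ$ be the projection of $\theta$ onto the common kernel of the forms of absolute value at most $L_j$. Then $\|\theta-\theta^\circ\|\le CL_j$.

Select $i_I$ to maximize $\theta$ on $I$. For $o\in S$, the corresponding form is within $D_0$ of $h_\theta(o)$ at $\theta$, so it vanishes at $\theta^\circ$. Each gap $\gamma_{I,i}=\theta^\circ_{i_I}-\theta^\circ_i$ is either zero or at least $L_{j+1}-2CL_j$. It follows that

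$$\psi_{\theta'}(o)^\top\theta^\circ=-\sum_I\sigma_{o,I}\sum_{i\in I}\mathrm{softmax}(\theta'_I)_i\,\gamma_{I,i}.$$

For $\theta'$ in the stated ball, the softmax weight is at most $\exp(-\gamma_{I,i}+2CL_j+2\sqrt M)$. Since $\gamma e^{-\gamma}\to0$, we can choose $L_{j+1}$, in terms of $L_j$, $M$ and the model alone, so that the sum has absolute value at most one. Take $\mathsf r(M)=CL_{|\mathcal A|}$. $\square$

## D Proofs for Section 5

On a finite DAG, Theorem 3.1 gives $J+\mathcal L\le CN^2$, so it suffices to bound $N$. Unnamed constants $C,c>0$ may change between lines. Write $\mathcal K_\theta(o,o')=\psi_\theta(o)^\top\psi_\theta(o')$.

### D.1 Proof of Theorem 5.5

The step-size condition implies $\eta\le G^{-2}$. Fix $m\ge m_0$ such that

$$\frac{G^2}\lambda(1-\eta\kappa\lambda)^m\le\frac1{16},\qquad \sqrt n\Big(1-\frac{\eta\lambda}{4n}\Big)^m\le\frac14 .$$

Constants may depend on $m$ and $\eta$. Consider a window $[t,t+m]$, and put

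$$N=N_t,\quad N'=N_{t+m},\quad z_s=\|g_{s+1}-g_s\|_\infty,\quad z=\sum_{s=t}^{t+m-1}z_s,\quad \xi=\bar\epsilon^2+\mathbb E_tz^2 .$$

Since $N_{s+1}\le2N_s+z_s$, throughout the window

$$N_s+\|\theta_s-\theta_t\|\le C(N+z).\tag{5}$$

Assumption 5.3 and the floor give, at every time $s$,

$$h_s=u_s^\top\psi_{\theta_s}+r_s,\qquad \|u_s\|\le N_s/\sqrt\lambda,\qquad \|r_s\|_2\le\bar\epsilon/\sqrt\kappa .\tag{6}$$

Here $u_s\in\mathrm{span}\,\psi_{\theta_s}(\mathcal O)$, and $\|\cdot\|_2$ is the unweighted norm on $\mathbb R^{\mathcal O}$.

**Step 1: near balance, every sampler contracts.** Freeze $\psi=\psi_{\theta_t}$. Define $v_t=u_t$ and $v_{s+1}=v_s-\eta\,\psi(o_s)\psi(o_s)^\top v_s$. These vectors stay in $\mathrm{span}\,\psi(\mathcal O)$. As $\mu_s\ge\kappa\mu_t$,

$$\mathbb E_s\|v_{s+1}\|^2\le\|v_s\|^2-\eta\|v_s^\top\psi\|_{\mu_s}^2\le(1-\eta\kappa\lambda)\|v_s\|^2 .$$

So $y_s=v_s^\top\psi$ satisfies $\mathbb E_t\|y_{t+m}\|_\infty^2\le N^2/16$.

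The true imbalance obeys

$$h_{s+1}=h_s-\eta h_s(o_s)\mathcal K_{\theta_t}(\cdot,o_s)+e_s ,$$

and $y_s$ obeys the same recursion with $e_s=0$. The gradients are bounded and Lipschitz, so the mean value theorem and (5) give

$$\|e_s\|_\infty\le z_s+C\min\{N+z,(N+z)^2\}\le C(z+N^2).$$

Each linear step has sup-norm operator norm at most $2$. Hence $\|h_{t+m}-y_{t+m}\|_\infty\le C(\bar\epsilon+z+N^2)$, and $\mathbb E_tN'^2\le N^2/8+C(\xi+N^4)$. For some constant $b_0\in(0,B]$, we conclude that

$$N\le b_0\quad\Longrightarrow\quad\mathbb E_tN'^2\le N^2/4+C\xi.\tag{7}$$

**Step 2: at moderate imbalance, some draws make progress.** Let $Q=\frac12\|h_s\|_2^2$, viewed as a function of $\theta$ with $g_s$ fixed. Taking the inner product of (6) with $h_s$ gives $\|h_s\|_2\le\|\nabla Q\|/\sqrt\lambda+\bar\epsilon/\sqrt\kappa$. Therefore

$$\|\nabla Q\|^2\ge\lambda Q-\lambda\bar\epsilon^2/\kappa .$$

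Since $\nabla Q=\sum_oh_s(o)\psi_{\theta_s}(o)$, some object satisfies $\langle\nabla Q,h_s(o)\psi_{\theta_s}(o)\rangle\ge\|\nabla Q\|^2/n$. Call such an object good.

A step has squared length at most $2\eta^2G^2Q$, and along it $\|\nabla^2Q\|\le n(G^2+2\beta N_s)$. If $N_s\le3B\sqrt n$, the choice of $\eta$ shows that a good step takes $Q$ to at most $(1-\eta\lambda/(2n))Q+C\bar\epsilon^2$. Including the backward update,

$$\|h_{s+1}\|_2\le\Big(1-\frac{\eta\lambda}{4n}\Big)\|h_s\|_2+C\bar\epsilon+z_s .$$

Choose $z_*>0$ with $(Cm+1)z_*\le b_0/4$. Suppose that $b_0<N\le2B$, that all $m$ draws are good, and that $\bar\epsilon,z\le z_*$. By induction, $\|h_s\|_2\le3B\sqrt n$ throughout the window, and $N'\le N/4+b_0/4\le N/2$. All draws are good with probability at least $\kappa^m$, so Markov's inequality gives

$$b_0<N\le2B\quad\Longrightarrow\quad\Pr(N'\le N/2\mid\mathcal F_t)\ge\kappa^m-\xi/z_*^2.\tag{8}$$

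This also holds when $\bar\epsilon>z_*$, because the right side is then negative.

**Step 3: a common potential.** Choose $\alpha>0$ with $\kappa^me^{3\alpha b_0^2/4}\ge2$, and put $\zeta=B^{-2}e^{-4\alpha B^2}$. The function

$$\phi(x)=1-e^{-\alpha x}+\zeta x$$

is concave on $[0,\infty)$, with $\phi(0)=0$ and $\zeta\le\phi'\le\alpha+\zeta$. For $x=N^2$ and $x'=N'^2$, we claim that

$$\mathbb E_t\phi(x')\le\phi(x)-\zeta x/2+C\xi .\tag{9}$$

If $N\le b_0$ or $N>2B$, then (7) or stability gives $\mathbb E_tx'\le x/2+C\xi$. Jensen's inequality proves (9) in these cases. In the remaining range, (8) gives

$$\mathbb E_te^{-\alpha x'}\ge\kappa^me^{-\alpha x/4}-C\xi\ge2e^{-\alpha x}-C\xi\ge e^{-\alpha x}+\zeta B^2-C\xi .$$

Together with $\mathbb E_tx'\le x/4+B^2$, this proves (9).

Thus $\mathbb E\phi(N_{t+m}^2)\le(1-c)\,\mathbb E\phi(N_t^2)+C\bar\epsilon^2+C\sum_{s=t}^{t+m-1}d_s^2$. Iterate over windows, use $\phi(x)\ge\zeta x$, and apply the bound (5) to the last partial window. $\square$

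### D.2 Proof of Proposition 5.6

The root has three terminal children $j=0,1,2$, each of reward one. Let $\theta\in\mathbb R^2$ have polar coordinates $(r,\vartheta)$. Choose a smooth function $\gamma(r)$ that equals $8\log r$ on $[1,3]$ and is constant on each of $[0,\frac12]$ and $[4,\infty)$. Choose a smooth $w(r)\in[0,\frac12]$ that equals $\frac12$ on $[1,3]$ and vanishes on those two intervals. Define

$$\chi_j=\vartheta+\gamma(r)+\frac{2\pi j}3,\qquad h_\theta(j)=r\cos\chi_j,\qquad \mu_\theta(j)=\frac{1+w(r)\sin2\chi_j}3 .$$

This is FM with edge flows $e^{h(j)}$. It is also DB and TB with $P_F\propto e^{h}$ and total flow $\sum_je^{h(j)}$.

**The assumptions hold.** The map $(r,\vartheta)\mapsto(r,\vartheta+\gamma(r))$ preserves area, and has bounded first and second Cartesian derivatives. The imbalance is an injective linear function of its output. This gives Assumptions 5.2 and 5.3 with $\bar\epsilon=0$.

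Put $X=r^2$. Then $\sum_jh(j)^2=3X/2$ and $X/2\le N^2\le X$. For $r\ge4$ we have $\theta^\top\psi=h$, so $\mathbb E_tX_{t+1}\le(1-\eta/4)X_t$. For $r\le4$, a step raises $X$ by at most $C\eta$. Hence $\mathbb E_tX_{t+1}\le(1-\eta/4)X_t+C\eta$ everywhere, which gives stability with $B$ independent of $\eta$.

**The annulus repels.** For $1\le r\le3$ we have $\theta^\top\psi(j)=r(\cos\chi_j-8\sin\chi_j)$. The sines and cosines of $2\chi_j$ and $4\chi_j$ sum to zero over $j$. Therefore

$$\mathbb E_\mu[h\,\theta^\top\psi]=\frac{r^2}3\sum_j\Big(1+\frac{\sin2\chi_j}2\Big)\Big(\frac{1+\cos2\chi_j}2-4\sin2\chi_j\Big)=-\frac{r^2}2 .$$

In the annulus, the increment of $X$ thus has mean at least $\eta_t$ and absolute value at most $C\eta_t$.

Fix $s$. For $t\ge s$ we have $\eta_t\le\eta_s$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $e^{-cX_t/\eta_s}$, stopped on leaving the annulus, is a supermartingale for a small constant $c$. Given $2\le r_s\le3$, the probability of leaving through the inner circle is therefore at most $e^{-3c/\eta_s}$.

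Start at $r_0=2$, and suppose that $r<1$ occurs by time $T$. Let $s$ be the last time before this first happens at which $r_s\ge2$. Then $r_s\le2/(1-\eta_sG)\le3$, and the path from $s$ leaves the annulus through the inner circle. A union bound over $s$ gives the claimed probability. While $r\ge1$, the vector $h$ has mean zero and $N^2\ge1/2$. So $\mathrm{softmax}(h)$ is bounded away from uniform, and $J\ge j_0$. $\square$

### D.3 Near balance, any order of steps has bounded activity

In D.3–D.5 the model is tabular and $\eta\le G^{-2}$. For any sequence of steps (1), random or not, define its *activity* and *work* by

$$A=\sum_t\eta|h_t(o_t)|,\qquad W=\sum_t\eta\big(2D|h_t(o_t)|-h_t(o_t)^2\big)\le2DA .$$

Steps of total activity $A$ move $\theta$ by at most $GA$, and each imbalance by at most $G^2A$.

**Lemma D.1.** *There are $b\in(0,1]$ and $C_*\ge1$, depending only on the model, with the following property. If $\|h_{\theta_0}\|_S\le b$, then every sequence of steps on objects of $S$ has activity at most $C_*\|h_{\theta_0}\|_S$.*

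**Proof.** *The linear recursion.* Fix $\theta$, and consider

$$y_{t+1}=y_t-\eta\,y_t(o_t)\mathcal K_\theta(\cdot,o_t)+e_t,\qquad y_0,e_t\in\mathsf T,\quad o_t\in S.$$

We prove by induction on $k$ that, for $|S|\le k$,

$$\sum_t\eta|y_t(o_t)|\le C_k\Big(\|y_0\|_S+\sum_t\|e_t\|_S\Big),\tag{10}$$

with $C_k\ge1$ independent of $\theta$ and $\eta$. Take $C_0=1$. For a fixed sequence of objects the recursion is linear, so by superposition we may assume $e_t=0$.

Let $v_t$ be the shortest vector with $v_t^\top\psi_\theta=y_t$ on $S$. Then $v_{t+1}=v_t-\eta y_t(o_t)\psi_\theta(o_t)$, and Proposition 4.2 gives

$$\|v_{t+1}\|^2\le\|v_t\|^2-\eta\,y_t(o_t)^2,\qquad \|y_t\|_S/G\le\|v_t\|\le\Gamma\|y_t\|_S .$$

Divide time into blocks as follows. At the start of a block, let $Y=\|y\|_S$, which we may assume positive, and let $\zeta=1/(8G^2C_{k-1})$. One of the values $|y(o)|$, $o\in S$, equals $Y$. So for some $j<k$, with $a=\zeta^jY$, none of them lies in $(\zeta a,a)$. Call $o$ large if $|y(o)|\ge a$, and small otherwise. End the block as soon as its activity reaches $a/(2G^2)$.

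Before each step of the block, every value has changed by less than $a/2$. Hence the block has activity at most $2Y$, and each large step has $|y_t(o_t)|\ge a/2$. There are at most $k-1$ small objects. Apply (10) to them, treating the large steps as perturbations:

$$A_{\rm small}\le C_{k-1}\big(\zeta a+G^2A_{\rm large}\big)=\frac a{8G^2}+C_{k-1}G^2A_{\rm large}.$$

A completed block therefore has $A_{\rm large}\ge ca$. It lowers $\|v\|^2$ by at least $ca^2/2$, which is at least a fixed fraction of the starting value of $\|v\|^2$. Each block, complete or not, has activity at most $2G$ times its starting $\|v\|$. Summing the geometric series proves (10).

*The nonlinear recursion.* Take $\theta=\theta_0$ and $y_t=h_t$. Let $Y=\|h_0\|_S$, and let $A_T$ be the activity of the first $T$ steps. The errors $e_t$ lie in $\mathsf T$. For $t<T$, the mean value theorem gives $\|e_t\|_\infty\le2\beta G^2A_T\cdot\eta|h_t(o_t)|$. By (10),

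$$A_T\le C_n\big(Y+2\beta G^2A_T^2\big).$$

If $A_T\le2C_nY$, then $A_{T+1}\le A_T+\eta(Y+G^2A_T)\le5C_nY$. For $Y\le b:=1/(50\beta G^2C_n^2)$, the display improves this to $A_{T+1}\le2C_nY$. Induction proves the lemma with $C_*=2C_n$. $\square$

### D.4 Solving the equations against an opponent

Label the objects $1,\dots,n$ in any order, and write $[k]=\{1,\dots,k\}$. Consider the following game. When a player *requests* $j$, an opponent first applies any finite sequence of steps on $[j-1]$. One step on $j$ is then applied.

**Lemma D.2.** *There are $\eta_0>0$ and $W_0,\dots,W_n$, depending only on the model, such that the following holds for $\eta\le\eta_0$. For each $k$ and $\delta\in(0,b]$, the player has a strategy $\mathrm{Solve}(k,\delta)$ with these properties, from any start and against any opponent.*

1. *It requests only objects in $[k]$, and stops with $\|h\|_{[k]}\le\delta$.*
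2. *Every initial segment of the play has work at most $W_k$.*
3. *If initially $\|h\|_{[k]}\le M$, the number of requests and the activity are at most a finite number $m(k,M,\delta,\eta)$.*

**Proof.** We use induction on $k$, decreasing $\eta_0$ finitely many times. For $k=0$, do nothing and take $W_0=0$.

Suppose first that every $f\in\mathsf T$ vanishing on $[k-1]$ also vanishes at $k$. Proposition 4.2 then gives $|h(k)|\le G\Gamma\|h\|_{[k-1]}$. It suffices to run $\mathrm{Solve}(k-1,\delta/(G\Gamma))$.

Otherwise, let $P_\theta$ be the orthogonal projection onto $\mathrm{span}\,\psi_\theta([k-1])$. Proposition 4.2 supplies a vector $u$ orthogonal to this span, with $u^\top\psi_\theta(k)=1$ and $\|u\|\le\Gamma$. Hence $v_\theta=(I-P_\theta)\psi_\theta(k)$ satisfies

$$1/\Gamma\le\|v_\theta\|\le G .\tag{11}$$

Put $\delta'=\eta^2\delta^2$. The strategy first runs $\mathrm{Solve}(k-1,\delta')$. Then, while $|h(k)|>\delta$, it repeats the following *cycle*: request $k$, and run $\mathrm{Solve}(k-1,\delta')$.

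Consider a cycle starting at $\theta$, with $y=h_\theta(k)$ and $a=|y|>\delta$. By Lemma D.1, the opponent's steps before the step on $k$ have activity at most $C_*\delta'$. For small $\eta_0$, they do work at most $1$ and change $h(k)$ by at most $a/2$. So the step on $k$ has $|h(k)|\in[a/2,3a/2]$.

*Small cycles.* Suppose $\eta a\le b'$, where $b'\le1$ is a small constant. Both $b'$ and the implied constants below depend only on the model. Note that $\delta'\le\eta^2a^2$.

After the step on $k$, we have $\|h\|_{[k-1]}=O(\eta a)\le b$. By Lemma D.1, the whole cycle has activity at most $C'\eta a$ for a model constant $C'$. All gradients used in the cycle are thus within $O(\eta a)$ of their values at $\theta$. The total displacement $\Delta$ satisfies $\|\Delta\|=O(\eta a)$ and

$$(I-P_\theta)\Delta=-\eta y\,v_\theta+O(\eta^2a^2).$$

At both ends of the cycle, $\|h\|_{[k-1]}\le\delta'$. Taylor's theorem gives $\|\Delta^\top\psi_\theta\|_{[k-1]}=O(\eta^2a^2)$. The shortest vector producing these values on $[k-1]$ is $P_\theta\Delta$, so Proposition 4.2 gives $\|P_\theta\Delta\|=O(\eta^2a^2)$. Consequently,

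$$h_{\theta+\Delta}(k)=y\,(1-\eta\|v_\theta\|^2)+O(\eta^2a^2).$$

By (11), for small enough $b'$ the cycle multiplies $a$ by at most $1-\eta/(2\Gamma^2)$. In particular, all later cycles are small.

At any time after its step on $k$, the cycle's accumulated work is at most $2DC'\eta a-\eta a^2/4$. This is positive only if $a<8DC'$. Since $a$ decays geometrically, these positive contributions total at most

$$2DC'\eta\cdot8DC'\cdot\frac{2\Gamma^2}\eta=32(DC'\Gamma)^2,$$

which does not depend on $\eta$.

*Large cycles.* Suppose $\eta a>b'$. For small $\eta_0$ we have $a\ge24D$, and the step on $k$ does work at most

$$\eta\big(3Da-a^2/4\big)\le-\eta a^2/8\le-b'^2/(8\eta)\le-W_{k-1}-2 .$$

Hence the cycle's accumulated work never exceeds $1$, and its total is at most $-1$. This proves part 2 with $W_k=W_{k-1}+1+32(DC'\Gamma)^2$.

*Termination.* Enlarge $M$ so that $M\ge W_k$. Take the center $\theta^\circ$ of Proposition 4.3 for $S=[k]$ and the starting point $\theta_0$ of the strategy. By (3), part 2 and induction on steps, the play stays in the ball where (2) holds, and

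$$0\le\|\theta_t-\theta^\circ\|^2\le\|\theta_0-\theta^\circ\|^2+(\text{work so far}).$$

Large cycles precede small ones, so there are at most $\mathsf r(M)^2+W_{k-1}$ of them. The small cycles reduce $a$ geometrically from at most $b'/\eta$ to $\delta$, so their number is bounded too.

On the ball, $\|h\|_{[k]}\le M+G(2\mathsf r(M)+\sqrt M)$. This bounds the activity of each step on $k$. By the induction hypothesis, it also bounds the requests and activity of each call to $\mathrm{Solve}(k-1,\delta')$. Parts 1 and 3 follow. $\square$

### D.5 Proof of Theorem 5.8

Take $\eta_0$ from Lemma D.2 and fix $\eta\le\eta_0$. Constants may now depend on $\eta$, $\Lambda$, $\theta_0$ and $\mu_0$. Let $b_*=b/(1+G^2C_*)$, and call a point *absorbed* if $N\le b_*$. By Lemma D.1, after such a point the total activity is at most $C_*$, and $N\le b$ forever.

**Step 1: attempts.** We divide the run into attempts, using thresholds $0=M_0\le M_1\le\dots\le M_n$ chosen below. The attempts only observe the run and do not change it.

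At the start of an attempt, label the objects in decreasing order of their current sampling probability. Let $k\ge0$ be the largest index such that $|h(i)|\le M_i$ for all $i\le k$. The *plan* is to run $\mathrm{Solve}(k,b_*)$ and then, if $k<n$, to request $k+1$.

A request for $j$ is *resolved* at the next draw from $\{j,\dots,n\}$, and *granted* if that draw is $j$. The preceding draws play the role of the opponent. The attempt ends when the plan is complete, or when a request is resolved without being granted. A new attempt starts unless the current point is absorbed. Let $n_*$ be the number of attempts and $t_*$ the time at which the last one ends. Both are zero if $\theta_0$ is absorbed.

Put $m_k=m(k,M_k,b_*,\eta)+C_*+1$. By Lemmas D.1 and D.2, an attempt makes at most $m_k$ requests, and its activity before its last step is at most $m_k$. Its work is therefore always at most $E_k=2Dm_k+D^2$.

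Every draw of the attempt is made within distance $Gm_k$ of its start. By tameness, the sampling probabilities stay bounded below during the attempt, so each request is resolved almost surely. Tameness and the labeling also give

$$\mu_t(i)\le e^{2\Lambda(1+Gm_k)}\mu_t(j)\qquad(i\ge j).$$

Each request is thus granted with conditional probability at least $n^{-1}e^{-2\Lambda(1+Gm_k)}$. The plan is completed with probability at least

$$p_k=\big(n^{-1}e^{-2\Lambda(1+Gm_k)}\big)^{m_k}.$$

Among the thresholds, $m_k$, $E_k$ and $p_k$ depend only on $M_k$. If $k<n$ and the plan is completed, its last step has $|h(k+1)|\ge M_{k+1}-G^2m_k$. Choose $M_{k+1}\ge M_k$ so large that the attempt then has total work at most $-2E_k/p_k$. This defines the thresholds recursively.

**Step 2: few attempts are needed.** Let $W$ be the work of an attempt, and condition on its start. If $k<n$, then for $\zeta>0$,

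$$\mathbb Ee^{\zeta W}\le(1-p_k)e^{\zeta E_k}+p_ke^{-2\zeta E_k/p_k}.$$

The right side equals one at $\zeta=0$ and has negative derivative there. If $k=n$, completing the plan gives absorption, so

$$\mathbb E\big[e^{\zeta W};\text{ not absorbed at the end}\big]\le(1-p_n)e^{\zeta E_n}.$$

For some small $\zeta>0$, all these bounds are at most $e^{-c}<1$. By (3) with $\theta^\circ=0$, the accumulated work of the run is always at least $-\|\theta_0\|^2$. Iterating over attempts gives

$$\Pr(n_*>j)\le e^{\zeta\|\theta_0\|^2}e^{-cj}.\tag{12}$$

In particular, $n_*$ and $t_*$ are finite almost surely.

**Step 3: the duration of the attempts.** Let $j\ge1$. During the first $j$ attempts, (3) gives $\|\theta_t\|^2\le Cj$. If $n_*\le j$, the same bound holds forever. At all these times, tameness yields

$$\min_o\mu_t(o)\ge\kappa_j:=e^{-C\sqrt j}.$$

If the sampler has a floor $\kappa$, take $\kappa_j=\kappa$ instead.

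Let $Y_t$ count the requests resolved by time $t$, and let $\bar m=\max_km_k$. While one of the first $j$ attempts is running, $Y_t\le\bar mj$ and $\mathbb E_t2^{-Y_{t+1}}\le(1-\kappa_j/2)2^{-Y_t}$. Therefore

$$\Pr(n_*\le j,\ t_*>T)\le2^{\bar mj}e^{-\kappa_jT/2}.\tag{13}$$

**Step 4: decay after absorption.** Condition on $\mathcal F_{t_*}$, on the event $n_*\le j$. Let $U_i$ be the total activity from time $t_*+i$ onward. Lemma D.1 gives $U_i\le C_*N_{t_*+i}\le C_*$. The object with the largest imbalance is drawn with probability at least $\kappa_j$, so

$$\mathbb EU_i-\mathbb EU_{i+1}\ge\eta\kappa_j\,\mathbb EN_{t_*+i}\ge\frac{\eta\kappa_j}{C_*}\,\mathbb EU_i .$$

It follows that $\mathbb EU_i\le C_*e^{-c\kappa_ji}$ and that $\sum_i\mathbb EN_{t_*+i}<\infty$. Thus $N_t\to0$ almost surely, which implies $N_{t_*+i}\le G^2U_i$.

Finite activity makes $\theta_t$ converge. Markov's inequality and the Borel–Cantelli lemma show that $U_i$, and hence $N_t$, decays geometrically almost surely. Taking the union over $j$ proves part 1.

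**Step 5: expected error.** By (3), $\|\theta_T\|^2\le\|\theta_0\|^2+\eta D^2T$. By (2), $N_T\le G\|\theta_T\|+D$. So $N_T^2\le C(1+T)$ always. If $t_*\le T/2$, then $N_T^2\le N_T\le G^2U_{\lfloor T/2\rfloor}$. Combining these facts with (12), (13) and Step 4 gives, for every $j\ge1$,

$$\mathbb EN_T^2\le C(1+T)\big(e^{-cj}+2^{\bar mj}e^{-c\kappa_jT}\big).$$

Take $j=\lceil c'\log^2T\rceil$, with $c'$ so small that $\kappa_j\ge T^{-1/2}$ for large $T$. This proves part 2. With a floor, take $j=\lceil c'T\rceil$ for a small $c'>0$ to obtain part 3. $\square$

### D.6 Proof of Corollary 5.9

The backward policy enters (4) only through the constants $c_o$, which stay bounded. So Proposition 4.2 and the case $\theta^\circ=0$ of (2) and (3) hold uniformly in $t$. This gives Assumptions 5.2 and 5.3 with $\bar\epsilon=0$ and $\lambda=\kappa/\Gamma^2$. It remains to check stability.

Suppose $u^\top\psi_\theta=0$. Then $\partial_u\log p_F(\tau)$ is constant in $\tau$, as one sees for DB by summing along $\tau$. Normalization forces this constant to be zero. Hence $u$ changes no forward probability to first order, and therefore changes neither $\widehat Z$ nor any state flow. The only null directions are thus common shifts of the logits at a state.

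Such shifts do not affect the model, and every update is orthogonal to them. We may therefore take the logits centered at each state. Then $\theta_t$ is the shortest vector representing $\theta_t^\top\psi_{\theta_t}$. Proposition 4.2 and (2) give

$$\|\theta_t\|\le\Gamma(N_t+D),\qquad N_t\le G\|\theta_t\|+D .$$

By (3) and the floor,

$$\mathbb E_t\|\theta_{t+1}\|^2\le\|\theta_t\|^2+\eta\Big(2D^2-\frac{\kappa N_t^2}2\Big)\le\Big(1-\frac{\eta\kappa}{4\Gamma^2}\Big)\|\theta_t\|^2+3\eta D^2 .$$

Iterating proves Assumption 5.4 with $B$ independent of $\eta$. Theorem 5.5 therefore applies for all sufficiently small $\eta$. $\square$
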